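# The Value of Foresight in the Buying-Selling Problem with a Limited Number of Cycles

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a trader who may buy one unit of an item and resell it at most $M$ times within a finite number of days. Prices are i.i.d. with a known distribution of finite mean, and there is no commission or discounting. This is the buying-selling problem of Ikuta's sequential selection process. Let $r_M$ be the worst-case ratio of the optimal expected profit to that of a prophet, who obeys the same limit but sees all prices in advance. Without a limit the ratio is known to be $1/2$.

We show that every finite limit destroys this guarantee: $5/12\le r_M<1/2$ for all $M$, and $r_1<0.471$. For suitable prices, a prophet with a single cycle earns more than twice as much as the optimal trader with $M$ cycles. We also find the exact exponential rate at which the guarantee returns: $1/2-r_M=e^{-(\kappa+o(1))M}$. The constant $\kappa$ is given by an explicit variational formula and is numerically about $4.07$.

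## CONTENTS

1. INTRODUCTION
2. BUYING-SELLING MODEL : CASE A
   - 2.0 Preliminaries
   - 2.1 Counterexamples
   - 2.2 Uniform guarantee
3. BUYING-SELLING MODEL : CASE B
   - 3.0 Preliminaries
   - 3.1 Worst-case prices
   - 3.2 Losses at one level
   - 3.3 Matching guarantee

REFERENCES

## 1. INTRODUCTION

Consider days numbered backward as $t,t-1,\dots,0$, where $t\ge1$. The daily prices are independent copies of a nonnegative, nonconstant random variable $\theta$ with known distribution $F$ and finite mean $\mu$. A trader starts with no stock, holds at most one unit, and makes at most one transaction a day. A unit still held on day $0$ is sold. A purchase together with the following sale is a *cycle*.

Let $V_M$ be the maximum expected profit from at most $M$ cycles when prices are revealed day by day. Let $P_M$ be the expected maximum profit from at most $M$ cycles when all prices are known beforehand. The extent to which foresight can improve the optimal rule is measured by

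$$r_M=\inf_{F,\,t}\,V_M/P_M .$$

**THEOREM 1**

(a) For every $M\ge1$ there are a horizon $t$ and a finitely supported $F$ with $P_1>2V_M$. In particular $r_M<1/2$.

(b) $r_1<0.471$.

(c) $r_M\ge5/12$ for every $M\ge1$.

**DEFINITION 1**

For $w\ge1$ put

$$\lambda=\frac2{2w^2+w},\qquad J=2\ln w-\lambda(w^2+w-2).\tag{1.1}$$

As $w$ grows, $J$ increases from $0$ to $\infty$. Thus (1.1) defines a decreasing function $\lambda(J)$ with $\lambda(0)=2/3$. For $z>1$ let $p(z)$ be the positive root of $e^p-1=zp$. Define

$$A(c,K)=\int_0^K\frac{dJ}{p(c/\lambda(J))},\qquad \kappa=\sup\{K:\ c+A(c,K)<2\text{ for some }c>2/3\}.\tag{1.2}$$

**THEOREM 2**

We have $0<\kappa\le4.5$ and

$$\lim_{M\to\infty}\frac1M\ln\Big(\frac12-r_M\Big)=-\kappa .$$

REMARK 1 Numerical quadrature gives $\kappa\approx4.07$, attained near $c=0.80$. The proofs do not use these decimals. We do not determine $r_M$ exactly for any fixed $M$.

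REMARK 2 The model and its optimality equations are those of Ikuta [10, section 5.4], who builds on Haggstrom [8] and Sakaguchi [11] and proves monotonicity of the critical prices. The closest result to ours is that of Correa et al. [5]: with unlimited cycles, the worst-case ratio is exactly $1/2$. Later work treats initial stock and transaction costs [2], and distinct buying and selling prices [1]. Chen et al. [4] obtain the ratio $1/2$ with separate buyers and sellers in random order. There the market limits the opportunities to trade, whereas here the trader chooses when to spend them. Fung [7] limits the number of trades, but for adversarial prices. We know of no earlier bound on $r_M$.

Two cases are treated below.

CASE A: $M$ is fixed (theorem 1, section 2).

CASE B: $M\to\infty$ (theorem 2, section 3).

Both use the following definitions and lemmas.

**DEFINITION 2**

Put $X=\theta-\mu$, $T_\pm(y)=E(\pm X-y)^+$ and $g=T_+(0)=T_-(0)>0$. For a quantity indexed by $\pm$, the index $k$ means $+$ if $k$ is odd and $-$ if $k$ is even.

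Let $u_{2n}(s)$ be the optimal value from day $s$ with no stock and $n$ cycles. Let $u_{2n-1}(s)+\mu$ be the value with one unit in stock and $n-1$ further cycles. The optimality equations [10, (5.4.5)–(5.4.8)] become

$$u_k(s+1)=u_k(s)+T_k(d_k(s)),\qquad d_k=u_k-u_{k-1},\qquad u_0(s)=u_k(0)=0 .\tag{1.3}$$

On day $s+1$ it is optimal to sell if $X>d_k(s)$ ($k$ odd), and to buy if $-X>d_k(s)$ ($k$ even). Finally put

$$f_0=g,\qquad f_k=g-T_k(d_k),\qquad \Psi_k(d,f)=d+T_k(d)-g+f .$$

**LEMMA 1**

(a) $d_k(s+1)=\Psi_k(d_k(s),f_{k-1}(s))$, and $\Psi_k$ is nondecreasing in both arguments.

(b) $d_k\ge0$ and $0\le f_k\le g$.

(c) $V_M=tg-\sum_{s<t}f_{2M}(s)\le tg-d_{2M+1}(t)$.

(d) $V_M=tg$ if $t\le2M$.

PROOF Part (a) follows from (1.3), since the slopes of $T_k$ lie in $[-1,0]$. As $\Psi_k(0,0)=0$, induction gives (b), and also $d_k(s)=0$ for $k>s$. Summing (1.3) gives $u_k(t)=tg-\sum_{s<t}f_k(s)\le tg$. Parts (c) and (d) follow from $V_M=u_{2M}(t)=u_{2M+1}(t)-d_{2M+1}(t)$. Q.E.D.

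**DEFINITION 3**

Suppose some days are marked high (H) and some others low (L). In order of arrival they form a *word*. Let $N$ be its length, $R$ the number of adjacent pairs LH, and $S$ the number of adjacent pairs of equal letters. Put $D=N-R$.

In a nonempty word, $2R$ differs by at most one from the number $N-1-S$ of changes of letter. Hence

$$N+S\le2D\le N+S+2 .\tag{1.4}$$

For independent fair letters, $S$ is $\mathrm{Bin}(N-1,1/2)$ given $N\ge1$.

**DEFINITION 4**

For a *level* $h\in[0,g)$ let $y_\pm(h)\ge0$ solve $T_\pm(y)=g-h$, and put

$$\pi_\pm(h)=\Pr(\pm X>y_\pm(h)),\qquad \rho(h)=\frac{\pi_+\pi_-}{\pi_++\pi_-},\qquad c(h)=\frac{2t\rho(h)}M .$$

These functions are positive, nonincreasing and right continuous. At level $h$ a day is high if $X>y_+$ and low if $X<-y_-$. Let $\xi_h$ equal $\rho/\pi_+$ on high days, $-\rho/\pi_-$ on low days, and $0$ otherwise. Let $Q(h)$ be the prophet's expected profit with $M$ cycles at the prices $\xi_h$.

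**LEMMA 2**

(a) $P_M\le\int_0^gQ(h)\,dh/\rho(h)$.

(b) $Q\le\min\{M,2t\rho\}$. Consequently $P_M\le2tg$.

(c) If $c=c(h)\ge2/3$, then $Q\le Mq(c)$, where $q(c)=\min\{1,(6+5c)/14\}$.

PROOF (a) Since $dy_\pm=dh/\pi_\pm$, we have $X=\int_0^g\xi_h\,dh/\rho(h)$ almost surely. The profit of a trading plan is linear in the prices and is unchanged by adding a constant to them. Optimizing separately at each level gives the bound.

(b) A cycle earns at most $\rho/\pi_++\rho/\pi_-=1$. Also, sales are possible on $t$ days, purchases are possible on $t$ days, and $E\xi_h^+=E\xi_h^-=\rho$.

(c) Reversing time and changing signs preserves $Q$, so assume $\omega=\rho/\pi_+\ge1/2$. A cycle earns at most $1-\omega$, plus $2\omega-1$ if it ends on a high day, plus another $1-\omega$ if it also starts on a low day.

At most $R$ cycles run from a low day to a high day, and $ER\le t\pi_+\cdot\pi_-/(\pi_++\pi_-)=t\rho$. With $r=c/2$ we obtain

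$$Q/M\le(1-\omega)+(2\omega-1)r/\omega+(1-\omega)r\le1+3r-2\sqrt{r(1+r)} .$$

The last expression is convex. It equals $2/3$ at $c=2/3$ and $1$ at $c=8/5$, so between these points it is at most $q(c)$. For $c\ge8/5$ use (b). Q.E.D.

By lemmas 1(d) and 2(b), we may assume $t>2M$ whenever we bound $V_M/P_M$ from below.

## 2. BUYING-SELLING MODEL : CASE A

### 2.0 Preliminaries

Let $\Lambda\not\equiv0$ be a bounded, nonincreasing, right continuous function on $[0,\infty)$ which vanishes on $[1,\infty)$. For large $t$, the *$\Lambda$-prices* are $\theta=1+X$ with

$$\Pr(X>y)=\Pr(X<-y)=\Lambda(y)/t,\qquad y\ge0 .$$

Here $T_+=T_-=T$, and $tg=\int\Lambda$ does not depend on $t$. With the convention $d_0\equiv1$,

$$d_k(s+1)=d_k(s)+T(d_k(s))-T(d_{k-1}(s)).\tag{2.1}$$

**LEMMA 3**

For $\Lambda$-prices, let $0<y\le1$ and $\Lambda\ge\Lambda_0>0$ on $[0,y)$. If $d_k(s)\ge y$ for all $s\ge s_0$, then

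$$d_{k+j}(s_0+s)\ge y\Pr\{\mathrm{Bin}(s,\Lambda_0/t)\ge j\}\qquad(j,s\ge0).$$

PROOF Call the right side $b_j(s)$. For $j\ge1$,

$$b_j(s+1)=b_j(s)+\frac{\Lambda_0}t\big(b_{j-1}(s)-b_j(s)\big)\le b_j(s)+T(b_j(s))-T(b_{j-1}(s)).$$

The right side of (2.1) is nondecreasing in $d_k$ and $d_{k-1}$, so induction on $s$ applies. Q.E.D.

The bound is nondecreasing in $s$, so the lemma can be applied repeatedly.

**LEMMA 4**

Let $N_y$ and $D_y$ refer to a word of independent fair letters whose length is Poisson with mean $2\Lambda(y)$. For $\Lambda$-prices and any $n\ge1$,

$$\liminf_{t\to\infty}P_n\ge2tg-\int_0^1E[N_y;\,D_y>n]\,dy .$$

PROOF With probability tending to one, the days with $X\ne0$ are pairwise nonadjacent and include neither $t$ nor $0$. Assume this holds.

Let $N^t_y,D^t_y$ refer to the word of days with $|X|>y$. The prophet can collect $|X|$ on all these days with $D^t_y$ cycles. Each pair LH takes one cycle. Any other H is bought on the preceding day, and any other L is sold on the following day.

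Do this for the least $y$ with $D^t_y\le n$. The profit is at least $\int_0^1N^t_y\,1\{D^t_y\le n\}\,dy$. The Poisson limit theorem and Fatou's lemma complete the proof. Q.E.D.

### 2.1 Counterexamples

PROOF OF THEOREM 1(a) We use $n=2M+1$ widely separated scales of price movement. Each scale makes the trader reserve one more transaction. For small $\eta>0$ put

$$\Lambda_k=\eta^{2^{n-k}},\qquad y_0=1,\qquad y_k=y_{k-1}\Lambda_k/(2n)\qquad(1\le k\le n).$$

Let $\Lambda=\Lambda_k$ on $[y_k,y_{k-1})$ for $k<n$, and $\Lambda=\Lambda_n$ on $[0,y_{n-1})$.

Apply lemma 3 $n$ times, each time with $j=1$ and $\lfloor t/n\rfloor$ days. Since $1-e^{-\Lambda_k/n}>\Lambda_k/(2n)$, we get $d_n(t)\ge y_n$ for large $t$. Hence $V_M\le tg-y_n$.

Next, $D_y>1$ implies $N_y\ge2$, so $E[N_y;D_y>1]\le EN_y(N_y-1)=4\Lambda(y)^2$. Because $\Lambda_k=\eta\prod_{j>k}\Lambda_j$,

$$\int_0^1E[N_y;D_y>1]\,dy\le4\sum_ky_{k-1}\Lambda_k^2\le4n(2n)^n\eta\,y_n .$$

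This is less than $y_n$ for small $\eta$. Lemma 4 then gives $P_1>2tg-y_n>2V_M$ for large $t$. Q.E.D.

PROOF OF THEOREM 1(b) For $b>1$ let $\theta=b+Y$. Here $Y$ equals each of $\pm b$ with probability $1/(bt)$, equals $2/5$ with probability $3/(2t)$, and equals $0$ otherwise. Define

$$W(0)=EY,\qquad W(s+1)=W(s)+\frac1t\Big(1+\frac32\big(\tfrac25-W(s)\big)^+\Big).$$

By induction, the value of one unit in stock from day $s$ is at most $b+W(s)$. The value of one unused cycle is at most $W(s)$, because

$$E\max\{W(s),W(s)-Y\}=W(s)+1/t\le W(s+1).$$

The recursion is Euler's scheme for $v'=1+\frac32(\frac25-v)^+$ with $v(0)=0$. Therefore

$$\limsup_{t\to\infty}V_1\le v(1)=\tfrac75-\tfrac23\ln\tfrac85<1.087 .$$

As in lemma 4, the prophet can collect the largest $|Y|$ with probability tending to one. Thus

$$\liminf_{t\to\infty} P_1\ge b(1-e^{-2/b})+\tfrac25e^{-2/b}(1-e^{-3/2}).$$

This exceeds $2.31$ for large $b$, and $1.087/2.31<0.471$. Q.E.D.

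### 2.2 Uniform guarantee [3] [9] [12]

We reduce trading to a pure selection problem. To that problem we apply the usual quantile rule (see [12]). For $M=1$ we use the tangent argument of Hill and Kertz [9] with unequal horizons, as in [3].

PROOF OF THEOREM 1(c) Put $x(h)=y_+(h)+y_-(h)$, so that $dx=dh/\rho$. Let $Z\in[0,x(g-)]$ satisfy $\Pr(Z>x(h))=\rho(h)$, and let $G(x)=E(Z-x)^+$. Then

$$G(x(h))=g-h=T_\pm(y_\pm(h)).$$

Let $U_n(s)$ be the optimal expected sum when at most $n$ of $s$ successive independent copies of $Z$ are selected. With $x_n=U_n-U_{n-1}$ we have $U_n(s+1)=U_n(s)+G(x_n(s))$. The $x_n$ obey a monotone recursion of the form (2.1), so they are nonnegative and nondecreasing in $s$. They stay below $x(g-)$ because $\rho\le1/4$.

Write $x_n(s)=y_{+,n}(s)+y_{-,n}(s)$, with both terms taken at the same level. We claim

$$u_{2n}(s)\ge U_n(s),\qquad u_{2n-1}(s)\ge U_n(s)-y_{-,n}(s).$$

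This holds for $s=0$. Substituting it into the monotone recursion (1.3) gives $u_{2n}(s+1)\ge U_n(s+1)$ and $u_{2n-1}(s+1)\ge U_n(s+1)-y_{-,n}(s)$. Since $y_{-,n}$ is nondecreasing, the claim follows. Hence $V_M\ge U_M(t)$.

*Case $M\ge2$.* Select the first $M$ copies of $Z$ which fall in the upper quantile of probability $M/(2t)$, randomizing at ties. The expected sum is

$$\frac{E\min\{\mathrm{Bin}(t,M/2t),M\}}M\int_0^\infty\min\{2t\Pr(Z>x),M\}\,dx .$$

The integral is at least $P_M$ by lemma 2. By convex order, the first factor is at least $E\min\{Y,M\}/M$, where $Y$ is Poisson with mean $M/2$.

For $M=2$ this equals $1-3/(2e)>5/12$. For $M\ge3$ it is at least $1/2-1/(4M)\ge5/12$, because $(Y-M)^+\le(Y-M/2)^2/(2M)$.

*Case $M=1$.* For every $z\in[0,1]$,

$$Q\le\sum_\pm\frac\rho{\pi_\pm}\big(1-(1-\pi_\pm)^t\big)\le1-(1-2\rho)^t\le2tz\rho+(1-z)^2 .\tag{2.2}$$

The second inequality is Jensen's. The third follows by minimizing over $z$, since $(1-2\rho)^t\ge((1-t\rho)^+)^2$ for $t\ge2$.

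Let $C$ solve $\sqrt C\tanh(\sqrt C/2)=1$; then $C<12/5$. The solution of $2z'=C-(1-z)^2$ with $z(0)=0$ has $z(1)=1$ and is convex on $[0,1]$. Put $z_j=z((j+1)/t)$ and $g_j=G(U_1(j))$.

The interval $[U_1(j),U_1(j+1)]$ has length $g_j$, and $\int\rho\,dx$ over it equals $g_j-g_{j+1}$. Use (2.2) with $z=z_j$ on this interval for $j\le t-2$, and with $z=1$ beyond $U_1(t-1)$. Then

$$P_1\le\sum_{j=0}^{t-1}g_j\big[2t(z_j-z_{j-1})+(1-z_j)^2\big]\le C\sum_{j=0}^{t-1}g_j=CU_1(t)\le CV_1 .$$

Q.E.D.

## 3. BUYING-SELLING MODEL : CASE B

### 3.0 Preliminaries

The function $(e^p-1)/p$ is the moment generating function of the uniform law on $[0,1]$. Hence $p(z)$ is increasing, and it is concave both in $z$ and in $\ln z$. Moreover $dp/d\ln z\ge1$ and $p(z)\le2\ln z$. In particular $A(c,K)$ is continuous, decreasing and convex in $c$, and its integrand decreases in $J$.

Let $I(x,m)=x\ln(x/m)-x+m$ be the Poisson rate function. From $px\le I(x,m)+m(e^p-1)$ we get, for $c>\lambda$,

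$$x\le c\sigma+\frac{I(x,\lambda\sigma)}{p(c/\lambda)},\qquad\text{with equality if }x=\lambda\sigma e^{p(c/\lambda)} .\tag{3.1}$$

**LEMMA 5**

$0<\kappa\le4.5$ and $A(8/5,\,4.5)<1$.

PROOF Positivity is clear from (1.2). We first show that $1/p(c/\lambda(J))$ is convex in $J$ for $2/3<c\le2$ and $w\le16$, a range which covers $J\le4.52$. With $u=-\ln\lambda$,

$$J_u=1+\frac{w-4}{2w^2+w},\qquad J_{uu}=\frac{4+16w-2w^2}{(2w^2+w)(4w+1)},\qquad \frac d{dJ}\frac1p=-\frac{p_u}{p^2J_u}.$$

Since $p_u$ decreases, it suffices that $2p_uJ_u+pJ_{uu}\ge0$. For $w\le8$ we have $J_{uu}>0$. For $8\le w\le16$ we have $p_uJ_u\ge1$, $J_{uu}\ge-1/32$ and $p<13$. This proves convexity.

Table I

| interval of $J$ | $w$ | $J(w)$ | $1/\lambda$ | $\sigma$ | $x$ | $I(x,\lambda\sigma)$ |
|---|---|---|---|---|---|---|
| [0, 0.1] | 1.2 | 0.0509 | 2.04 | 0.32 | 0.364 | 0.0993 |
| [0.1, 0.35] | 1.5 | 0.2276 | 3 | 0.23 | 0.344 | 0.2491 |
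| [0.35, 0.82] | 2 | 0.5863 | 5 | 0.17 | 0.336 | 0.4677 |
| [0.82, 1.66] | 3 | 1.2448 | 10.5 | 0.14 | 0.359 | 0.8365 |
| [1.66, 4.5] | 8 | 3.1295 | 68 | 0.14 | 0.600 | 2.8069 |

In each row of table I, $J(w)$ exceeds the midpoint of the interval, and $I$ is less than its length. The $\sigma$ sum to $1$ and the $x$ sum to $2.003$. The midpoint inequality and (3.1) give $c+A(c,4.5)\ge2.003$ for $2/3<c\le2$. Hence $\kappa\le4.5$.

For $c=8/5$, take the nodes $w=1,1.5,2,3,8,16$, the last of which has $J\approx4.5225$. The values of $p$ there are at least $1.55,\,2.6,\,3.3,\,4.25,\,6.55,\,8.1$. The trapezoid inequality gives $A(8/5,4.5)<0.98$. Q.E.D.

### 3.1 Worst-case prices

PROOF OF THEOREM 2, FIRST HALF Fix $K>\kappa$ and put $\varepsilon=e^{-KM}$. We show that $1/2-r_M\ge\varepsilon$ for large $M$. Take the $\Lambda$-prices with

$$\Lambda(y)=M\lambda(J(y)),\qquad J(y)=\Big(K+\frac{\ln y}M\Big)^+,\qquad0\le y<1 .$$

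*The prophet's loss.* Let $w$ correspond to $J(y)$ under (1.1), and put $z=w(1+w)/2$. By (1.4), $D>M$ implies $N+S\ge2M$. Hence

$$E[N_y;D_y>M]\le w^{-2M}E[N_yz^{N_y}]=2\Lambda(y)z\,e^{-MJ(y)}\le2Me^{-MJ(y)} .$$

Lemma 4 now gives

$$\liminf_{t\to\infty}P_M\ge2tg-2M(1+KM)\varepsilon .\tag{3.2}$$

*The trader's loss.* There is $\delta>0$ with $c+A(c,K)\ge2+3\delta$ for all $c>2/3$. To see this, take $K'\in(\kappa,K)$. Then $c+A(c,K')\ge2$, and for $c\le3$ the integral from $K'$ to $K$ has a positive lower bound.

Let $\Delta=K/n$ and $\lambda_i=\lambda(i\Delta)$ for $2\le i\le n$. For $c>\lambda_2$ put

$$p_i=p(c/\lambda_i),\qquad\sigma_i=\frac\Delta{\lambda_i(p_ie^{p_i}-e^{p_i}+1)},\qquad x_i=\lambda_i\sigma_ie^{p_i}.$$

Then $I(x_i,\lambda_i\sigma_i)=\Delta$. The sum $\sum\sigma_i$ decreases continuously from $\infty$ to $0$ as $c$ grows. Choose $c$ so that it equals $1$.

Fix $n$ large enough that $\lambda_2>2/3-\delta/2$ and $2\Delta/p(1+3\delta/4)<\delta$. By (3.1),

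$$\sum_ix_i=c+\sum_i\frac\Delta{p_i}\ge c+A(c+\delta,K)-\frac{2\Delta}{p(1+3\delta/4)}>2+\delta .$$

For large $M$ we can therefore choose integers $0\le j_i\le x_iM$ with sum $2M+1$. Put

$$\psi_i=\min\big\{e^{-\Delta M},\ \tfrac12\Pr(\mathrm{Poisson}(M\lambda_i\sigma_i)=\lceil x_iM\rceil)\big\}.$$

Stirling's formula gives $\psi_i=e^{-\Delta M-o(M)}$.

Start from $d_0=1$ and apply lemma 3 for $i=n,n-1,\dots,2$, using $j=j_i$ and $\lfloor\sigma_it\rfloor$ days. Before stage $i$ the lower bound is $y=\psi_n\cdots\psi_{i+1}\le\varepsilon e^{i\Delta M}$, so $\Lambda\ge M\lambda_i$ on $[0,y)$. For large $t$ the stage yields the new lower bound $y\psi_i$. Thus

$$tg-V_M\ge d_{2M+1}(t)\ge\varepsilon e^{\Delta M-o(M)} .\tag{3.3}$$

Since $P_M\le2tg\le2M$, (3.2) and (3.3) give $1/2-V_M/P_M\ge\varepsilon$ when $M$ is large and $t$ is large in terms of $M$. Q.E.D.

### 3.2 Losses at one level

We return to arbitrary $F$ and $t$. Let $\ell(h)=1-Q(h)/(2t\rho(h))\in[0,1]$ be the prophet's relative loss at level $h$.

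**LEMMA 6**

Fix $J\ge0$ and $\delta>0$. For all large $M$, uniformly in $F$, $t$ and $h$,

$$t(\pi_+(h)+\pi_-(h))\ge2M\lambda(J)\quad\text{implies}\quad\ell(h)\ge e^{-M(J+\delta)} .$$

PROOF Write $\lambda=\lambda(J)$ and $\pi=\max\{\pi_+,\pi_-\}\ge\lambda M/t$. A *miss* is a high day other than day $t$ without a sale, or a low day other than day $0$ without a purchase. Compared with the bound $2t\rho$ of lemma 2(b), each miss costs at least $\rho/\pi$. So, for the prophet's optimal plan,

$$\ell\ge E(\text{number of misses})/(2t\pi).$$

If $t\pi\ge2M$, the numerator is at least $t\pi-M$, and $\ell\ge1/4$. Otherwise $\ell\ge\Pr(\text{some miss})/(4M)$, and we bound this probability.

*Case $t\le M^3$.* Note that $t\ge2\lambda M\ge3$ for large $M$. If days $2$ and $1$ carry the same letter, one of them is missed. This has probability at least $\pi^2\ge\lambda^2M^{-4}$.

*Case $t>M^3$.* Consider the word of days $t-1,\dots,1$. If nothing is missed, a cycle serves two letters only when they form an adjacent pair LH. Hence $D>M$ forces a miss.

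For independent letters with probabilities $a$ and $1-a$, the waiting time for LH exceeds $n$ with probability

$$\sum_{j=0}^na^j(1-a)^{n-j}\ge(n+1)2^{-n}.$$

The inequality is Jensen's, since the sum is $n+1$ times the average of $x^n$ between $a$ and $1-a$. Occurrences of LH form a renewal process, so for given $N$ fair letters make $R$ stochastically largest. Also, appending letters never decreases $D$. It therefore suffices to bound $\Pr(D>M)$ when $\pi_+=\pi_-=\lambda M/t$.

Let $w$ correspond to $J$, and put $n_1=\lceil\lambda wM\rceil$ and $n_2=\lceil\lambda w^2M\rceil$. Since $\lambda(w+2w^2)=2$, the event $\{N=n_1+n_2+1,\ S=n_2\}$ implies $D>M$ by (1.4). Uniformly in $t>M^3$, its probability is

$$e^{-2\lambda M+o(M)}\frac{(\lambda M)^{n_1+n_2}}{n_1!\,n_2!}=e^{-M[I(\lambda w,\lambda)+I(\lambda w^2,\lambda)]+o(M)}=e^{-MJ+o(M)} .$$

Q.E.D.

For the trader, define the loss above a level $h\ge0$ by

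$$C^h_k(s)=\sum_{s'<s}(f_k(s')-h)^+ .$$

It vanishes if $h\ge g$. Given $\gamma>0$ and $a\ge0$, let $\Omega(a)$ be the set of integer pairs $(k,s)$ with $0\le s\le t$ and $k\ge a+\gamma s$.

**LEMMA 7**

Let $0\le h<g$, $h\le H$ and $p>0$, and suppose

$$\Big(1+\frac{\gamma p}{\pi_+(h)}\Big)\Big(1+\frac{\gamma p}{\pi_-(h)}\Big)\ge e^{2p}.\tag{3.4}$$

If $C^H_k(s)\le tH$ on $\Omega(a)$, then $C^h_k(s)\le2tH\,e^{p(a+\gamma s-k+3)}$ on $\Omega(a)$.

PROOF Evaluate $y_k$ and $\pi_k$ at level $h$. Write $b_k=(d_k-y_k)^+$, $\varphi_k=(f_k-h)^+$ and $C_k=C^h_k$. Since $\Psi_k$ is monotone and $\Psi_k(y_k,h)=y_k$,

$$b_k(s+1)\le\Psi_k\big(\max\{d_k(s),y_k\},\max\{f_{k-1}(s),h\}\big)-y_k=b_k(s)-\varphi_k(s)+\varphi_{k-1}(s).$$

This is the discrete entropy inequality of Crandall and Majda [6]. Summing gives $b_k\le C_{k-1}-C_k$. Convexity of $T_k$ gives $\varphi_k\le\pi_kb_k$. Hence, for $k\ge1$,

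$$C_k(s+1)\le(1-\pi_k)C_k(s)+\pi_kC_{k-1}(s).\tag{3.5}$$

By (3.4) we can choose $\nu_\pm\in[1,1+\gamma p/\pi_\pm]$ with $\nu_+\nu_-=e^{2p}$. Then $e^{p(k-1)}\le\nu_1\cdots\nu_k\le e^{p(k+1)}$. The function

$$Z_k(s)=2tH\,e^{p(a+\gamma s+2)}/(\nu_1\cdots\nu_k)$$

satisfies the reverse of (3.5), because $1+\pi_k(\nu_k-1)\le e^{\gamma p}$.

We prove $C_k(s)\le Z_k(s)$ on $\Omega(a)$ by induction on $s$. It is trivial for $s=0$. If $k<a+\gamma s+1$, then $C_k(s)\le C^H_k(s)+tH\le2tH\le Z_k(s)$. Otherwise $(k,s-1)$ and $(k-1,s-1)$ both lie in $\Omega(a)$, and (3.5) applies. Q.E.D.

### 3.3 Matching guarantee

PROOF OF THEOREM 2, SECOND HALF Fix $0<K<\kappa$, and write $\varepsilon=e^{-KM}$ and $A(c)=A(c,K)$. We show that $P_M\le2(1+\varepsilon)V_M$ for large $M$, uniformly in $F$ and $t>2M$.

*Step 1 (constants).* Choose $c_0>2/3$ with $c_0+A(c_0)<2$. We claim that $q(c)+A(c)<2$ on $[c_0,2]$. This holds at $c_0$ because $q(c_0)<c_0$. It holds for $c\ge8/5$ by lemma 5, and in between by convexity.

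For $0<c\le2$ put

$$\hat c=\max\{c,c_0\}+\eta,\qquad\sigma(c)=\begin{cases}1,&c\le c_0,\\ q(c)/c+\eta,&c>c_0.\end{cases}$$

By compactness we can fix $\eta\in(0,1)$ so that, for all these $c$,

$$\sigma(c)\le1,\qquad\hat c\,\sigma(c)+A(\hat c)\le2-\eta .\tag{3.6}$$

Put $p_*=p(1+\eta/2)/2$. Fix an integer $n\ge2$ such that $\Delta=K/n$ satisfies $2\Delta/p_*\le\eta/2$.

Let $B=\int_0^g\bar Q\,dh/\rho$, where $\bar Q=Mq(c(h))$ if $c(h)>c_0$, and $\bar Q=Q$ otherwise. Lemma 2 gives $P_M\le B$.

*Step 2 (reduction to $c(h)\le2$).* Suppose $c(0)>2$. Put

$$h_0=\sup\{h:c(h)>2\},\qquad b=y_+(h_0-),\qquad a=-y_-(h_0-).$$

Then $a<0<b$, and $x_0=b-a=\int_0^{h_0}dh/\rho$ is finite. By continuity there are

$$\alpha\in[\Pr(X<a),\Pr(X\le a)],\qquad\beta\in[\Pr(X>b),\Pr(X\ge b)]$$

with $\alpha\beta/(\alpha+\beta)=M/t$.

Call a day *extreme* if $X$ lies in its lower $\alpha$-quantile or its upper $\beta$-quantile, randomizing at ties. Let $X'=X$ on extreme days, and $X'=m=(\alpha a+\beta b)/(\alpha+\beta)$ on other days. We have

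$$T_+(b)=T_-(-a),\qquad\beta(b-m)=\alpha(m-a)=Mx_0/t ,$$

so $EX'=m$.

The levels of $X'-m$ begin with an interval of length $Mx_0/t$ on which $c=2$. This is followed by a translate of the levels $[h_0,g)$ of $X$. Both the old and the new initial interval contribute $Mx_0$ to $B$, so $B$ is unchanged.

By lemma 1(b), the optimal rule for $X'$ acts only on extreme days, apart from the forced sale on day $0$. Applying it to $X$ gives $V_M\ge V_M'-|m|\ge V'_M-x_0$.

If $c(0)\le2$, take $X'=X$ and $x_0=0$. From now on $V_M$ and $P_M$ refer to the original prices, and all other quantities refer to $X'$. Let $h_1$ be the least level with $c(h_1)\le c_0$, or $g$ if there is none. Then $x_0\le th_1/M$. Put

$$\Gamma=\int_{h_1}^g\ell\,dh,\qquad L=h_1+\Gamma+\varepsilon g .$$

We have $\int_0^g\ell\,dh\le L\le2g$ and

$$\frac B2=t\Big[\int_0^{h_1}\frac{q(c(h))}{c(h)}\,dh+g-h_1-\Gamma\Big].\tag{3.7}$$

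*Step 3 (high levels are rare).* For $0\le i<n$ put $H_i=Le^{(i+1)\Delta M}$ and $\lambda_i=\lambda(i\Delta)$. Note that $H_{n-1}\ge g$. For large $M$,

$$H_i<g\quad\text{implies}\quad t\big(\pi_+(H_i)+\pi_-(H_i)\big)<2M\lambda_i .\tag{3.8}$$

Otherwise lemma 6 would give $\ell\ge e^{-(i+1/2)\Delta M}$ on all of $[0,H_i]$. This would imply $\int_0^g\ell\,dh>L$, a contradiction.

*Step 4 (descent through the levels).* Fix $h\le h_1$ with $h<g$, and put $c=c(h)$ and $\gamma=\hat cM/t$. We claim that

$$C^h_{2M}(\lceil\sigma(c)t\rceil)\le tL/M^2 .\tag{3.9}$$

The bound $C^{H_{n-1}}\le tH_{n-1}$ holds trivially on $\Omega(0)$. Suppose that $C^{H_{i+1}}\le tH_{i+1}$ on $\Omega(a)$, and put $p_i=p(\hat c/\lambda_i)\ge p_*$.

If $H_i<g$, use (3.8) and the convexity of $\ln(1+\gamma p_i/\pi)$ in $\pi$. They show that the product in (3.4) at level $H_i$ is at least $(1+\hat cp_i/\lambda_i)^2=e^{2p_i}$. Lemma 7 therefore gives

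$$C^{H_i}\le tH_i\quad\text{on}\quad\Omega\big(a+3+(\Delta M+\ln2)/p_i\big).$$

If $H_i\ge g$, this conclusion is trivial.

Descend in this way to $H_0$. At level $h$, condition (3.4) holds with $p=p_*$, because the product is at least

$$1+\gamma p_*/\rho=1+2p_*\hat c/c\ge1+2p_*(1+\eta/2)=e^{2p_*}.$$

One more application of lemma 7 gives $C^h\le tL/M^2$ on $\Omega(a_*)$, where

$$a_*\le M\Big(\sum_{i=0}^{n-2}\frac\Delta{p_i}+\frac\Delta{p_*}\Big)+O(\ln M)\le M\big(A(\hat c)+\eta/2\big)+O(\ln M).$$

Here the terms with $i\ge1$ form a lower Riemann sum for $A(\hat c)$. The implied constant depends only on $n$ and $p_*$. By (3.6) and $\gamma<3/2$, we have $a_*+\gamma\lceil\sigma(c)t\rceil\le2M$ for large $M$. This proves (3.9).

*Step 5 (summation).* Let $h<h_1$. By (3.9), the number of $s<t$ with $f_{2M}(s)>h+L/M$ is at most $t(1-\sigma(c(h)))+t/M$. Also $C^{h_1}_{2M}(t)\le tL/M^2$, by (3.9) if $h_1<g$ and trivially otherwise. Integrating over levels gives

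$$\sum_{s<t}f_{2M}(s)=\sum_{s<t}\min\{f_{2M}(s),h_1\}+C^{h_1}_{2M}(t)\le t\int_0^{h_1}(1-\sigma(c(h)))\,dh+\frac{3tL}M .$$

Lemma 1(c) and step 2 now yield

$$V_M\ge t\Big[\int_0^{h_1}\frac{q(c(h))}{c(h)}\,dh+\eta h_1+g-h_1-\frac{4L}M\Big].\tag{3.10}$$

For $M\ge4/\eta$, comparison with (3.7) gives

$$V_M-B/2\ge t(\eta h_1+\Gamma-4L/M)\ge-4\varepsilon tg/M .$$

Since $q(c)/c\ge1/2$ on $(2/3,2]$ and $L\le2g$, (3.10) also gives $V_M\ge tg/4$ for $M\ge32$. Therefore $P_M\le B\le2(1+\varepsilon)V_M$, and $1/2-r_M\le e^{-KM}$.

This holds for every $K\in(0,\kappa)$ and all large $M$. Together with section 3.1 and lemma 5, it proves theorem 2. Q.E.D.
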